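\documentclass{article}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title{When Does Continuity from Below Give the Dual Representation of Quasiconvex Conditional Maps?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the Banach function spaces $L$, with $L^{\infty}\subseteq L\subseteq L^{1}$, on which every monotone, regular, quasiconvex conditional map that is continuous from below has a dual representation. They are the spaces whose order closed convex sets are closed in the weak topology induced by the K\"othe dual. This happens if and only if $L$ has order continuous norm, or $L$ contains no lattice copy of $\ell^{1}$ and satisfies a diagonal form of the Fatou property. For convex maps with integrable values the exact condition is weaker: it is Corson's convex Lindel\"of property of the K\"othe dual, in the weak topology induced by $L$. All Orlicz spaces satisfy the second condition. Weak $L^{p}$ over an atomless space, $1<p<\infty$, satisfies the second but not the first.
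\end{abstract}

\section{Introduction}

A dual representation expresses a risk measure, or a valuation, through expectations. Separation produces such a formula when the lower level sets are closed in a weak topology. In practice one verifies a sequential condition instead, namely continuity from below. For bounded random variables this is enough, by the following consequence of the Krein--\v{S}mulian theorem, which underlies Delbaen's representation of coherent risk measures.

\begin{theorem}[see \cite{De}]
\label{Linf}A convex subset of $L^{\infty}$ is $\sigma(L^{\infty},L^{1})$-closed if and only if it is closed under almost sure convergence of uniformly bounded sequences.
\end{theorem}

Let now $L$ be a space of possibly unbounded random variables, with K\"othe dual $L'$, and let $\Q$ be the set of probabilities with density in $L'$. Frittelli and Maggis \cite{FM} proved that a monotone, regular, quasiconvex and $\sigma(L,L')$-lower semicontinuous map $\pi$, from $L$ into the $\G$-measurable random variables, satisfies
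\begin{equation}
\pi(X)=\operatorname*{ess\,sup}_{Q\in\Q}\ \operatorname*{ess\,inf}_{\xi\in L}\left\{\pi(\xi)\mid E_{Q}[\xi|\G]\geq_{Q}E_{Q}[X|\G]\right\}.  \label{rep}
\end{equation}
Versions on modules are in \cite{FM2,FM3}. To replace lower semicontinuity by continuity from below, \cite{FM} assumes the C-property of Biagini and Frittelli \cite{BF}. Gao and Xanthos \cite{GX} later showed that this property fails on a large class of Orlicz spaces. This leaves the question of the spaces on which continuity from below implies (\ref{rep}). Behind it is a problem raised by Owari \cite{Ow}: when is every order closed convex subset of $L$ also $\sigma(L,L')$-closed?

\bigskip

For Orlicz spaces over an atomless probability space, Gao, Leung and Xanthos \cite{GLX} proved that this holds exactly when the Young function or its conjugate satisfies $\Delta_{2}$. Sufficiency of the latter condition is also due to Delbaen and Owari \cite{DO}. The most general result known to us is that of Tantrawan and Leung \cite{TL}. They consider monotonically complete Banach lattices with a strictly positive order continuous functional and a subsequence splitting property modelled on Orlicz spaces. In that class the answer is positive exactly when $L$ or its norm dual $L^{\ast}$ has order continuous norm.

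We solve the problem for all Banach function spaces $L^{\infty}\subseteq L\subseteq L^{1}$. By Theorem \ref{main}, the two questions above are equivalent, and the answer is positive if and only if
\begin{center}
\emph{$L$ has order continuous norm, or\\
$L$ has the diagonal Fatou property and contains no lattice copy of $\ell^{1}$.}
\end{center}
The diagonal Fatou property (Definition \ref{props}) involves one random variable and two monotone sequences of events. On every other space there is a coherent risk measure, continuous from below and possibly taking the value $+\infty$, that dominates no $E_{Q}$ with $Q\in\Q$.

We also solve the problem for convex maps with integrable values, which include the real valued convex risk measures. By Theorem \ref{finite}, the exact condition is that $(L',\sigma(L',L))$ have the convex Lindel\"of property of Corson \cite{Co}.

\bigskip

The main work lies in Theorem \ref{main}. We must pass from the diagonal Fatou property to order bounded convex combinations of an arbitrary norm bounded sequence, without splitting it into a disjoint part and a dominated part. The key Lemma \ref{key} replaces convex combinations by minima over consecutive indices, using a transfinite family of convex value functions. A Ramsey argument then encodes these minima in a single random variable.

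Three examples show how the two theorems differ.

\begin{enumerate}
\item \textit{Orlicz spaces.} Every real valued convex risk measure that is continuous from below has a dual representation, with no growth condition on the Young function. So a coherent counterexample such as that of \cite{GLX} must take the value $+\infty$.

\item \textit{Weak $L^{p}$}, for $1<p<\infty$ and an atomless space. This is the space of losses whose tails are at most of order $x^{-p}$. The convex theorem holds, but the quasiconvex one fails, although the space has the Fatou property and $L^{\ast}$ has order continuous norm. Hence the criterion of \cite{TL} is false without the splitting hypothesis.

\item \textit{Optimal stopping.} On the space of adapted processes on the binary tree with norm $\sup_{\tau}E[|X_{\tau}|\one_{\{\tau<\infty\}}]$, even a real valued coherent risk measure can be continuous from below and have no dual representation.
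\end{enumerate}

Section \ref{dual} gives the definitions and the statements. Section \ref{prelim} collects the tools. The theorems are proved in Section \ref{proofs}, which begins with an outline. The Appendix contains the proof of the key lemma and the computations for Marcinkiewicz spaces.

\section{The dual representation}
\label{dual}

We work on an arbitrary probability space $(\Omega,\F,\PP)$ and write $E$ for $E_{\PP}$. Relations between random variables hold almost surely, and their suprema and infima are essential ones. The symbol $\geq_{Q}$ denotes $Q$-almost sure inequality. For a sigma algebra $\G\subseteq\F$ we write $L^{p}_{\G}=L^{p}(\Omega,\G,\PP)$. We put $\N=\{1,2,\dots\}$.

\medskip

\noindent\textbf{Standing assumptions.} \textit{The space $L$ is an order ideal of $L^{0}$ and a Banach lattice under a norm $\|\cdot\|$, and $L^{\infty}\subseteq L\subseteq L^{1}$.}

\medskip

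The inclusions are a normalization. Any Banach function space with full support over a sigma finite measure takes this form after multiplication by a positive function and an equivalent change of measure.

The norm dual of $L$ is $L^{\ast}$. The K\"othe dual
\[
L'=\{Z\in L^{0}\mid ZX\in L^{1}\text{ for all }X\in L\}
\]
is the order continuous dual. It is a closed ideal of $L^{\ast}$ and satisfies the standing assumptions itself. A sequence \emph{converges in order} if it converges almost surely and is order bounded, that is, dominated in absolute value by an element of $L$. A set is \emph{order closed} if it is closed under such limits. The norm is \emph{order continuous} if $X_{n}\downarrow0$ implies $\|X_{n}\|\to0$. The space has the \emph{weak Fatou property} if every increasing norm bounded sequence in $L_{+}$ has its supremum in $L$. A \emph{lattice copy of $\ell^{1}$} is the closed span of a disjoint sequence in $L_{+}$ equivalent to the unit vector basis of $\ell^{1}$.

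\begin{definition}
A map $\pi:L\rightarrow L^{0}_{\G}$ is
\begin{description}
\item[(MON)] monotone, if $X\leq Y$ implies $\pi(X)\leq\pi(Y)$;
\item[(QCO)] quasiconvex, if $\pi(\Lambda X+(1-\Lambda)Y)\leq\pi(X)\vee\pi(Y)$ for all $\G$-measurable $\Lambda$ with values in $[0,1]$;
\item[(REG)] regular, if $\pi(X\one_{A}+Y\one_{A^{C}})=\pi(X)\one_{A}+\pi(Y)\one_{A^{C}}$ for all $A\in\G$;
\item[(CFB)] continuous from below, if $X_{n}\uparrow X$ in $L$ implies $\pi(X_{n})\uparrow\pi(X)$.
\end{description}
A functional $\rho:L\rightarrow(-\infty,+\infty]$ is \emph{coherent} if it is monotone and sublinear, $\rho(0)=0$, and $\rho(X+m)=\rho(X)+m$ for all $m\in\R$.
\end{definition}

Thus random variables stand for losses. As in \cite{FM}, the inner infimum in (\ref{rep}) is denoted by $K(X,Q)$. For coherent functionals we also consider the formula
\begin{equation}
\rho(X)=\sup\{E_{Q}[X]\mid Q\in\Q,\ E_{Q}\leq\rho\text{ on }L\}.  \label{coh}
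\end{equation}

We call $(Y_{n})$ a sequence of \emph{forward convex combinations} of $(X_{n})$ if $Y_{n}\in\conv\{X_{k}\mid k\geq n\}$ for every $n$.

\begin{definition}
\label{props}The space $L$ has
\begin{description}
\item[(KOM)] the order Koml\'os property, if every norm bounded sequence has an order bounded sequence of forward convex combinations;

\item[(DFP)] the diagonal Fatou property, if the following holds. Let $W\in L^{0}_{+}$, let $(F_{n})$ be an increasing and $(B_{n})$ a decreasing sequence of events, and suppose that $(W\one_{F_{n}\cap B_{n}})_{n}$ is a norm bounded sequence in $L$. Then there is $\varphi:\N\to\N$ such that
\[
W\one_{\bigcup_{n}(F_{n}\cap B_{\varphi(n)})}\in L;
\]

\item[(COR)] the dual Corson property, if a family of $\sigma(L',L)$-closed convex subsets of $L'$ has a common point whenever each countable subfamily has one.
\end{description}
\end{definition}

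\begin{remark}
\label{wF}(DFP) implies the weak Fatou property. Indeed, let $0\leq X_{n}\uparrow W$ be norm bounded. Then $W$ is finite, because the inclusion of $L$ in $L^{1}$ is continuous. Take $F_{n}=\{2X_{n}\geq W\}$ and $B_{n}=\Omega$.
\end{remark}

\subsection{The characterization theorems and their consequences}

\begin{theorem}
\label{main}Under the standing assumptions the following are equivalent.
\begin{description}
\item[(i)] For every $\G\subseteq\F$, every $\pi:L\to L^{0}_{\G}$ that is (MON), (QCO), (REG) and (CFB) satisfies (\ref{rep}).
\item[(ii)] Every coherent (CFB) functional $\rho:L\to(-\infty,+\infty]$ satisfies (\ref{coh}).
\item[(iii)] Every order closed convex subset of $L$ is $\sigma(L,L')$-closed.
\item[(iv)] $L$ has order continuous norm, or $L$ has (KOM).
\item[(v)] $L$ has order continuous norm, or $L$ has (DFP) and contains no lattice copy of $\ell^{1}$.
\end{description}
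If they fail, some coherent (CFB) functional dominates no $E_{Q}$, $Q\in\Q$.
\end{theorem}

\begin{theorem}
\label{finite}Under the standing assumptions the following are equivalent.
\begin{description}
\item[(i)] For every $\G\subseteq\F$, every convex $\pi:L\to L^{1}_{\G}$ that is (MON), (REG) and (CFB) satisfies (\ref{rep}).
\item[(ii)] Every coherent (CFB) functional $\rho:L\to\R$ satisfies (\ref{coh}).
\item[(iii)] Every order closed convex subset of $L$ with nonempty norm interior is $\sigma(L,L')$-closed.
\item[(iv)] $L$ has (COR).
\end{description}
If they hold, every convex function $L\to\R$ with order closed lower level sets is $\sigma(L,L')$-lower semicontinuous. If they fail, some real valued coherent (CFB) functional dominates no $E_{Q}$, $Q\in\Q$.
\end{theorem}

Comparing the two items (iii) shows that the conditions of Theorem \ref{main} imply those of Theorem \ref{finite}. In both theorems, when (i) fails it already fails for trivial $\G$. We do not claim that the conditions are necessary for a single prescribed $\G$.

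\begin{corollary}
\label{orlicz}Every Orlicz space has (DFP) and (COR). Every $L$ such that $L'$ has order continuous norm has (COR).
\end{corollary}

For Orlicz spaces, Theorem \ref{main} therefore reduces to order continuity of the norm of $L$ or of $L^{\ast}$, in agreement with \cite{GLX,TL}.

Next let $\psi:[0,1]\to[0,1]$ be increasing and concave, with $\psi(0)=\psi(0+)=0$, $\psi(1)=1$ and $\psi(t)/t\to\infty$ as $t\downarrow0$. The Marcinkiewicz space $M_{\psi}$ is defined by the norm
\[
\|X\|=\sup_{\PP(A)>0}\frac{E[|X|\one_{A}]}{\psi(\PP(A))}.
\]

\begin{corollary}
\label{marc}Let $\PP$ be atomless. Then $M_{\psi}$ satisfies the conditions of Theorem \ref{finite}. It satisfies those of Theorem \ref{main} if and only if
\[
\kappa:=\sup_{m\in\N}\ \limsup_{t\downarrow0}\frac{m\,\psi(t/m)}{\psi(t)}<\infty.
\]
\end{corollary}

If $\psi(t)/t$ is slowly varying at zero, then $\kappa=1$. Weak $L^{p}$, $1<p<\infty$, corresponds to $\psi(t)=t^{1-1/p}$. Here the ratio equals $m^{1/p}$, so $\kappa=\infty$. By concavity of $\psi$, a sum of $m$ disjoint unit vectors in weak $L^{p}$ has norm at most $m^{1/p}$. Thus this space contains no lattice copy of $\ell^{1}$, and it is (DFP) that fails.

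\begin{example}
\label{tree}\upshape The following space fails (COR). Let $\Omega$ be the set of finite binary words, including the empty word, with $\PP(\{t\})=2^{-2|t|-1}$. For an antichain $A\subseteq\Omega$ and $X\geq0$ put $\ell_{A}(X)=\sum_{t\in A}2^{-|t|}X(t)$. Define $L$ by the norm $\|X\|=\sup_{A}\ell_{A}(|X|)$. Antichains correspond to stopping times of a fair coin, so this is the third example of the Introduction. The standing assumptions hold, since $E|X|\leq\|X\|\leq\|X\|_{\infty}$, and each $\ell_{A}$ is given by an element of $L'_{+}$.

For $\gamma\in\{0,1\}^{\N}$ let $V_{\gamma}(t)=2^{|t|}$ if $t$ is an initial segment of $\gamma$, and $V_{\gamma}(t)=0$ otherwise. Then $\|V_{\gamma}\|=1$. Consider the closed convex sets
\[
G_{\gamma}=\{Z\in L'_{+}\mid E[Z]\leq1/2,\ E[ZV_{\gamma}]\geq1\}.
\]
Countably many $\gamma$ can be covered by disjoint cylinders of total coin tossing measure at most $1/2$. The corresponding $\ell_{A}$ lies in all their sets $G_{\gamma}$. On the other hand, the average of $V_{\gamma}(t)$ over $\gamma$ is $1$ for each $t$. By Tonelli's theorem, a point $Z$ of every $G_{\gamma}$ would have $E[Z]\geq1$, which is impossible.
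\end{example}

\section{Preliminary results}
\label{prelim}

\subsection{Classical tools}

We use the following known results. For (F1)--(F3) see \cite[Chapter 15]{Za} and \cite[Section 2.4]{MN}.

\begin{description}
\item[(F1)] The norm of $L$ is order continuous if and only if $L'=L^{\ast}$. Every norm convergent sequence has a subsequence that converges in order to the same limit. In particular, order closed sets are norm closed.

\item[(F2)] If $L$ has the weak Fatou property, then $(L')'=L$ with equivalent norms.

\item[(F3)] $L$ contains no lattice copy of $\ell^{1}$ if and only if $L^{\ast}$ has order continuous norm. A Banach lattice has order continuous norm if and only if its order intervals are weakly compact.

\item[(F4)] A bounded sequence in $L^{1}$ has forward convex combinations that converge almost surely to a finite limit \cite{Ko}.

\item[(F5)] Let $\mathcal{B}$ be a Borel family of infinite subsets of $\N$, for the topology of $\{0,1\}^{\N}$. Then there is an infinite $H\subseteq\N$ such that either all or none of the infinite subsets of $H$ belong to $\mathcal{B}$ \cite{GP}.

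\item[(F6)] A Banach space that is the closed span of a weakly compact set is Lindel\"of in its weak topology \cite{Ta}.
\end{description}

\subsection{Level sets and the representation}

For $\pi:L\to L^{0}_{\G}$, $A\in\G$ and $c\in\R$, put
\[
C_{A,c}=\{\xi\in L\mid\pi(\xi)\leq c\text{ on }A\}.
\]
If $\pi$ is (MON) and (CFB), these sets are order closed. Indeed, if $\xi_{n}\to\xi$ in order, then $\inf_{k\geq n}\xi_{k}$ lies in $L$ and increases to $\xi$. The same argument applies to the lower level sets of a monotone (CFB) functional.

The next statement is essentially the representation theorem of \cite{FM}. We give a direct proof of the form that we need.

\begin{proposition}
\label{FMprop}If $\pi$ is (MON) and (REG), and all the sets $C_{A,c}$ are convex and $\sigma(L,L')$-closed, then (\ref{rep}) holds.
\end{proposition}

\begin{proof}
Fix $X$. Clearly $K(X,Q)\leq\pi(X)$. By (REG), the family whose infimum is $K(X,Q)$ is downward directed. So for each $Q\in\Q$ there are $\xi_{n}\in L$ with\begin{equation}
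E_{Q}[\xi_{n}|\G]\geq_{Q}E_{Q}[X|\G],\qquad\pi(\xi_{n})\downarrow K(X,Q).  \label{minseq}
\end{equation}
Suppose that $A=\{\sup_{Q}K(X,Q)<c<\pi(X)\}$ is not null for some $c$. Using (\ref{minseq}) for $Q=\PP$, and replacing $A$ by a non-null subset in $\G$, we may assume that $C_{A,c}$ contains some $\eta$.

Separate $X$ from $C_{A,c}$. Since $C_{A,c}-L_{+}\subseteq C_{A,c}$, the separating element of $L'$ is nonnegative. After normalization we get $Q\in\Q$ with
\[
E_{Q}[X]>\sup\{E_{Q}[\xi]\mid\xi\in C_{A,c}\}.
\]
Take $(\xi_{n})$ as in (\ref{minseq}) for this $Q$. The events $A_{n}=A\cap\{\pi(\xi_{n})>c\}$ decrease to a null set. By (REG), $\zeta_{n}=\eta\one_{A_{n}}+\xi_{n}\one_{A_{n}^{C}}$ belongs to $C_{A,c}$. But
\[
E_{Q}[\zeta_{n}]\geq E_{Q}[X]+E_{Q}[(\eta-X)\one_{A_{n}}]\longrightarrow E_{Q}[X],
\]
a contradiction.
\end{proof}

\begin{lemma}
\label{cohlemma}Let $\rho$ be coherent.

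\noindent i) If $\{\rho\leq0\}$ is $\sigma(L,L')$-closed, then (\ref{coh}) holds.

\noindent ii) If $\rho$ dominates no $E_{Q}$, $Q\in\Q$, then $\inf\{\rho(\xi)\mid E_{Q}[\xi]\geq E_{Q}[X]\}=-\infty$ for all $X\in L$ and $Q\in\Q$.
\end{lemma}

\begin{proof}
i) All lower level sets are translates of $\{\rho\leq0\}$. By the Fenchel--Moreau theorem, $\rho$ is the supremum of its linear minorants in $L'$. Each of these is positive and takes the value $1$ at $1$.

ii) Choose $\xi$ with $\rho(\xi)<E_{Q}[\xi]$. After adding a constant, $\rho(\xi)<0<E_{Q}[\xi]$. Now consider $t\xi$ as $t\to\infty$.
\end{proof}

\subsection{On the failure of (KOM) and (COR)}

Call a norm bounded sequence in $L_{+}$ \emph{wild} if none of its sequences of forward convex combinations is order bounded.

\begin{lemma}
\label{wild}If (KOM) fails, there is a wild sequence $(X_{n})$. If $L$ also has the weak Fatou property, we can arrange that $X_{n}=0$ on $\{\nu<n\}$, for a finite integer valued random variable $\nu$.
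\end{lemma}

\begin{proof}
For the first claim, take the absolute values of a sequence that violates (KOM). Forward convex combinations of a wild sequence are wild, so by (F4) we may assume that $X_{n}\to X_{\infty}$ almost surely. The weak Fatou property gives $X_{\infty}=\sup_{k}\inf_{n\geq k}X_{n}\in L$. Then $((X_{n}-X_{\infty}-1)^{+})_{n}$ is wild, and almost surely it vanishes from some index on.
\end{proof}

\begin{lemma}
\label{family}Suppose that (COR) fails, and let $r>0$. There is a family $\mathcal{K}$ of nonempty $\sigma(L',L)$-closed convex subsets of the ball of radius $r$ in $L'$ with these properties: $\mathcal{K}$ is stable under countable intersections, and every interval $[-h,h]$, $h\in L'_{+}$, is disjoint from some member of $\mathcal{K}$.
\end{lemma}

\begin{proof}
Take a family that violates (COR) and add its countable intersections. Some closed ball centred at $0$ meets every member. Otherwise we could choose, for each $k$, a member missing the ball of radius $k$, and these would have empty intersection. Intersect all members with such a ball, which is $\sigma(L',L)$-closed, and rescale.

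The interval $[-h,h]$ is $\sigma(L',L)$-compact, as the image of the weak$^{\ast}$ compact unit ball of $L^{\infty}$ under multiplication by $h$. If it met every member, the family would have a common point.
\end{proof}

\section{Proof of the main results}
\label{proofs}

\subsection{Outline of the proof}

The proof of Theorem \ref{main} has three parts.

\begin{enumerate}
\item[I] (KOM) implies (iii) by the Krein--\v{S}mulian theorem. This argument is the one used for Orlicz spaces in \cite{DO,GLX}. The property (KOM) is taken from the Koml\'os type theorem of \cite{DO}.

\item[II] If (iv) fails, we combine a wild sequence with a sequence that decreases to zero without converging in norm. The use of two indices follows the Orlicz space example of \cite{GLX}. Positivity lets us do without disjointness and without the weak Fatou property.

\item[III] The central step is that (DFP) and the absence of lattice copies of $\ell^{1}$ imply (KOM). Lemma \ref{key} turns a wild sequence into one for which even the minima over consecutive blocks are never order bounded. Proposition \ref{ramsey} shows that (DFP) excludes this. The difficulty is that (DFP) sees only one interval of indices at each $\omega$, while the relevant interval depends on the choice of blocks. We reserve a separate event for each node of a tree of choices, and (F5) ensures that these events suffice.
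\end{enumerate}

For Theorem \ref{finite}, note that every countable subset of $L$ lies in an ideal $UL^{\infty}$, where Theorem \ref{Linf} applies. An interior point forces the separating density to belong to $L'$, and (COR) is what is needed to pass from countable sets to all of $L$. The argument is akin to Pol's dual description of Corson's property \cite{Po}.

\subsection{Details}

For a sequence $(Y_{n})$ in $L_{+}$ and integers $0\leq a<b$, put
\[
M(a,b)=\min_{a<n\leq b}Y_{n}.
\]
The following lemma is proved in Section \ref{appkey}.

\begin{lemma}
\label{key}Suppose that $L$ has the weak Fatou property and contains no lattice copy of $\ell^{1}$. Then every wild sequence has forward convex combinations $(Y_{n})$ such that
\[
\sup_{j\geq1}M(n_{j-1},n_{j})\notin L\qquad\text{whenever }0=n_{0}<n_{1}<n_{2}<\cdots.
\]
\end{lemma}

\begin{proposition}
\label{ramsey}Suppose that $L$ has (DFP). Let $(Y_{n})$ be norm bounded in $L_{+}$, with $Y_{n}=0$ on $\{\nu<n\}$ for a finite integer valued $\nu$. Then there are $0=n_{0}<n_{1}<\cdots$ with $\sup_{j\geq1}M(n_{j-1},n_{j})\in L$.
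\end{proposition}

\begin{proof}
\emph{Step 1: a homogeneous set.} Enumerate an infinite set $N\subseteq\N$ as
\[
g_{1}<b_{1}<r_{1}<g_{2}<b_{2}<r_{2}<\cdots,
\]
put $b_{0}=0$, and define
\[
S_{N}=\sup_{j\geq1}M(b_{j-1},b_{j}),\qquad T_{N}=\sum_{k\geq1}S_{N}\one_{\{g_{k}\leq\nu<r_{k}\}}.
\]
Since $M(a,b)=0$ on $\{\nu<b\}$, we have
\begin{equation}
S_{N}=\max_{j\leq k}M(b_{j-1},b_{j})\qquad\text{on }\{\nu<r_{k}\}.  \label{local}
\end{equation}
So each partial sum of $T_{N}$ lies in $L$ and depends only on a finite initial segment of $N$. By Remark \ref{wF}, $T_{N}\in L$ if and only if these partial sums are norm bounded. Hence $\mathcal{B}=\{N\mid T_{N}\in L\}$ is Borel. Let $H=\{h_{1}<h_{2}<\cdots\}$ be given by (F5).

\emph{Step 2: some infinite subset of $H$ belongs to $\mathcal{B}$.} For $i\in\N$ set
\[
g(i)=h_{3i-2},\quad b(i)=h_{3i-1},\quad r(i)=h_{3i},\quad R_{i}=\{g(i)\leq\nu<r(i)\},
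\]
and let $b(0)=0$. The events $R_{i}$ are disjoint. Choose a map $p:\N\to\N\cup\{0\}$ with $p(i)<i$ that takes every value infinitely often. The \emph{ancestors} of $i$ are the terms of the sequence $i,p(i),p(p(i)),\dots$ that come before $0$.

For $\omega\in R_{i}$, let $j$ be the least ancestor of $i$ that maximizes $M(b(p(j)),b(j))(\omega)$. Define
\[
W(\omega)=M(b(p(j)),b(j))(\omega),\qquad\sigma(\omega)=b(p(j))+1,\qquad\tau(\omega)=b(j).
\]
Outside $\bigcup_{i}R_{i}$ put $W=0$ and $\sigma=\tau=1$. With $F_{n}=\{\sigma\leq n\}$ and $B_{n}=\{\tau\geq n\}$ we have $W\one_{F_{n}\cap B_{n}}\leq Y_{n}$. Therefore (DFP) provides $\varphi$ such that
\[
W\one_{\{\tau\geq\varphi(\sigma)\}}\in L.
\]
Choose $0=i_{0}<i_{1}<\cdots$ with $p(i_{k})=i_{k-1}$ and $b(i_{k})\geq\varphi(b(i_{k-1})+1)$. Let $N$ consist of the numbers $g(i_{k}),b(i_{k}),r(i_{k})$, $k\geq1$. The ancestors of $i_{k}$ are $i_{1},\dots,i_{k}$. So on $R_{i_{k}}$ we have $\tau\geq\varphi(\sigma)$, and $W=S_{N}$ by (\ref{local}). It follows that $T_{N}\leq W\one_{\{\tau\geq\varphi(\sigma)\}}$, and $N\in\mathcal{B}$.

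\emph{Step 3: two such subsets suffice.} By the choice of $H$, all its infinite subsets belong to $\mathcal{B}$. Define $N$ and $N'$ by the triples
\[
(g_{k},b_{k},r_{k})=(h_{4k-2},h_{4k},h_{4k+1}),\qquad(g'_{k},b'_{k},r'_{k})=(h_{4k-1},h_{4k},h_{4k+2}).
\]
Then $S_{N}=S_{N'}$, and this variable vanishes on $\{\nu<h_{2}\}$. The intervals $[g_{k},r_{k})$ and $[g'_{k},r'_{k})$ together cover $[h_{2},\infty)$. Hence $S_{N}\leq T_{N}+T_{N'}\in L$.
\end{proof}

\begin{proposition}
\label{equiv}$L$ has (KOM) if and only if it has (DFP) and contains no lattice copy of $\ell^{1}$.
\end{proposition}

\begin{proof}
Assume (KOM), and let $X_{n}=W\one_{F_{n}\cap B_{n}}$ be as in (DFP). There are $U\in L$ and $Y_{n}\in\conv\{X_{n},\dots,X_{\varphi(n)}\}$ with $Y_{n}\leq U$. On $F_{n}\cap B_{\varphi(n)}$ we have $W=Y_{n}\leq U$, which gives (DFP).

Next, let $(X_{n})$ be a disjoint positive sequence equivalent to the basis of $\ell^{1}$. By (KOM) it has infinitely many convex combinations, with disjoint index sets, below a single $U\in L$. The sum of the first $m$ of them is still below $U$, while its norm tends to infinity with $m$. This is impossible.

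Conversely, assume (DFP) and that there is no lattice copy of $\ell^{1}$. If (KOM) failed, Remark \ref{wF} and Lemma \ref{wild} would give a wild sequence with $X_{n}=0$ on $\{\nu<n\}$. Its forward convex combinations vanish there too. So the sequence supplied by Lemma \ref{key} would contradict Proposition \ref{ramsey}.
\end{proof}

\begin{proposition}
\label{counter}If the norm of $L$ is not order continuous and (KOM) fails, then some coherent (CFB) functional dominates no $E_{Q}$, $Q\in\Q$.
\end{proposition}

\begin{proof}
Let $(X_{j})$ be wild. Choose $T_{j}\downarrow0$ in $L$, scaled so that $\delta:=\inf_{j}\|T_{j}\|>\|1\|$. Put
\[
V_{ij}=\frac{1}{i}X_{j}+iT_{j},\qquad i,j\in\N.
\]
Letting first $j$ and then $i$ tend to infinity, we see that
\begin{equation}
\inf_{i,j}E_{Q}[V_{ij}]=0\qquad\text{for every }Q\in\Q.  \label{small}
\end{equation}
Let $D$ be the set of $V\in L$ such that $V\geq\sum_{i,j}a_{ij}V_{ij}$ for some probability $a$ on $\N^{2}$, the series being summed pointwise. It is convex, and $D+L_{+}\subseteq D$. Such a $V$ dominates $(\sum_{i,j\leq J}ia_{ij})T_{J}$ for every $J$, so
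\begin{equation}
\|V\|\geq\delta\sum_{i,j}i\,a_{ij}.  \label{moment}
\end{equation}
In particular $1\notin D$.

\emph{The set $D$ is order closed.} Let $V_{n}\in D$ have weights $a^{n}$, with $V_{n}\to V$ almost surely and $V_{n}\leq U\in L$. By (\ref{moment}), the first marginals of the $a^{n}$ are tight. For fixed $i$ we also have
\[
\lim_{J\to\infty}\sup_{n}\sum_{j\geq J}a^{n}_{ij}=0.
\]
Otherwise there is $\varepsilon>0$ such that, for every $J$, a finite part of one of these tails has mass above $\varepsilon$. Normalizing that part gives an element of $\conv\{X_{j}\mid j\geq J\}$ below $iU/\varepsilon$, contrary to wildness. Thus $(a^{n})$ is tight, and a subsequence converges pointwise to a probability $a$. Passing to the limit in finite partial sums gives $V\geq\sum a_{ij}V_{ij}$.

\emph{The acceptance cone.} Let
\[
\mathcal{A}=(-L_{+})\cup\{t(1-V)\mid t>0,\ V\in D\}.
\]
This is a convex cone with $\mathcal{A}-L_{+}\subseteq\mathcal{A}$. It contains no positive constant, since $1\notin D$.

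To see that $\mathcal{A}$ is order closed, it suffices to consider $\xi_{n}=t_{n}(1-V_{n})\to\xi$ in order, with $t_{n}\to t\in[0,\infty]$. If $t=0$, then $\xi\leq0$. If $t=\infty$, then $V_{n}=1-\xi_{n}/t_{n}\to1$ in order, which is impossible. In the remaining case $V_{n}\to1-\xi/t$ in order, so $1-\xi/t\in D$ and $\xi\in\mathcal{A}$.

Define $\rho(X)=\inf\{m\in\R\mid X-m\in\mathcal{A}\}$. If $\rho(X)=-\infty$, then $1+X/n\in\mathcal{A}$ for all $n$, and hence $1\in\mathcal{A}$, which is false. So $\rho$ is coherent. Its lower level sets $m+\mathcal{A}$ are order closed, so it is (CFB). Finally $\rho(1-V_{ij})\leq0$ for all $i,j$. By (\ref{small}), $\rho$ dominates no $E_{Q}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The equivalence of (iv) and (v) is Proposition \ref{equiv}.

(iv)$\Rightarrow$(iii). Let $C$ be convex and order closed. If the norm is order continuous, use (F1) and Mazur's theorem. Otherwise $L$ has (KOM). By Proposition \ref{equiv}, Remark \ref{wF} and (F3), $L$ has the weak Fatou property and $L^{\ast}$ has order continuous norm. The norm of the ideal $L'$ is then order continuous too. By (F1) and (F2), $(L')^{\ast}=(L')'=L$, so $\sigma(L,L')$ is a weak$^{\ast}$ topology.

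By the Krein--\v{S}mulian theorem, it suffices to show that $C$ contains every $X$ in the $\sigma(L,L')$-closure of a norm bounded convex set $C_{0}\subseteq C$. Since $L^{\infty}\subseteq L'$, such an $X$ lies in the $L^{1}$-closure of $C_{0}$. So it is the almost sure limit of a sequence in $C_{0}$. By (KOM), suitable forward convex combinations converge to $X$ in order. Hence $X\in C$.

(iii) implies (i) by Proposition \ref{FMprop}, and (ii) by Lemma \ref{cohlemma} i).

If (iv) fails, the functional $\rho$ of Proposition \ref{counter} proves the last assertion and violates (ii). Let $\G$ be trivial and put $\pi=\tanh\circ\rho$, with $\tanh(+\infty)=1$. This map takes values in $(-1,1]$ and is (MON), (QCO), (REG) and (CFB). By Lemma \ref{cohlemma} ii), $K(X,Q)=-1$ for all $X$ and $Q$. So (i) fails.
\end{proof}

\begin{proof}[Proof of Theorem \ref{finite}]
(iv)$\Rightarrow$(iii). Let $C$ be convex and order closed. After a translation, assume that it contains the ball of radius $\delta>0$ about $0$. Let $X\notin C$, and choose $\theta\in(0,1)$ with $\theta X\notin C$. For $Y\in C$ put
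\[
G_{Y}=\{Z\in L'\mid E[ZY]\leq1\leq\theta E[ZX]\}.
\]
We claim that countably many sets $G_{Y_{n}}$ have a common point. Let
\[
U=1+|X|+\sum_{n}\frac{2^{-n}|Y_{n}|}{1+\|Y_{n}\|}\in L.
\]
The ideal $UL^{\infty}$ contains $L^{\infty}$, $X$ and all the $Y_{n}$. By Theorem \ref{Linf}, the convex set $\{h\in L^{\infty}\mid Uh\in C\}$ is $\sigma(L^{\infty},L^{1})$-closed. It contains $0$ but not $\theta X/U$. Separation gives $Z$ with $ZU\in L^{1}$ and
\[
E[ZY]\leq1\leq\theta E[ZX]\qquad\text{for all }Y\in C\cap UL^{\infty}.
\]
If $\|V\|\leq\delta$, we may take $Y=\operatorname{sign}(Z)(|V|\wedge k)$ and let $k\to\infty$. This gives $E|ZV|\leq1$. So $Z\in L'$, and the claim is proved. By (COR), some $Z$ lies in every $G_{Y}$. It strictly separates $X$ from $C$.

(iii)$\Rightarrow$(i), (ii). Let $F:L\to\R$ be convex with order closed lower level sets. By (F1) it is norm lower semicontinuous. Being finite and convex on a Banach space, it is continuous. For $c>\inf F$ the set $\{F\leq c\}$ has nonempty interior, so it is $\sigma(L,L')$-closed. Any other nonempty lower level set is an intersection of these. Thus $F$ is $\sigma(L,L')$-lower semicontinuous.

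Now (ii) follows from Lemma \ref{cohlemma} i). For (i), take $F(\xi)=E[\one_{A}(\pi(\xi)-c)^{+}]$, which is finite, convex, monotone and (CFB). Since $C_{A,c}=\{F\leq0\}$, Proposition \ref{FMprop} applies.

Finally, suppose that (iv) fails. Take $\mathcal{K}$ from Lemma \ref{family} with $r=1/\|1\|$, so that $E|Z|\leq1$ on its members. For $G\in\mathcal{K}$ define
\[
\rho_{G}(X)=\sup_{Z\in G}E\big[(|Z|+1-E|Z|)X\big],\qquad\rho(X)=\inf_{G\in\mathcal{K}}\rho_{G}(X).
\]
Each $\rho_{G}$ is coherent and (CFB), and $|\rho_{G}(X)|\leq c_{0}\|X\|$ with $c_{0}$ independent of $G$. Since $\mathcal{K}$ is stable under countable intersections, on any countable subset of $L$ the functional $\rho$ agrees with a single $\rho_{G}$. Hence $\rho$ is real valued, coherent and (CFB).

Let $Q\in\Q$ have density $h$, and choose $G\in\mathcal{K}$ disjoint from the compact interval $[-h,h]$. Strict separation gives $X\in L$ with $E[h|X|]<\inf_{Z\in G}E[ZX]$. Then
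\[
\rho(-|X|)\leq\rho_{G}(-|X|)\leq-\inf_{Z\in G}E|ZX|<E_{Q}[-|X|].
\]
So $\rho$ dominates no $E_{Q}$, and (ii) fails. By Lemma \ref{cohlemma} ii), (i) fails for $\pi=\rho$ and trivial $\G$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{orlicz}]
If $L'$ has order continuous norm, it is the closed span of the interval $[-1,1]$, which is weakly compact by (F3). By (F6), $L'$ is Lindel\"of for its weak topology, and hence for the coarser topology $\sigma(L',L)$. This gives (COR).

Now let $L=L^{\Phi}$, so that $L'=L^{\Psi}$ for the conjugate Young function $\Psi$. Given $W,F_{n},B_{n}$ as in (DFP), choose $c>0$ with $E[\Phi(W/c)\one_{F_{n}\cap B_{n}}]\leq1$ for all $n$. Put $B=\bigcap_{n}B_{n}$. By monotone convergence, the integral of $\Phi(W/c)$ over $B\cap\bigcup_{n}F_{n}$ is at most $1$. By dominated convergence, we can choose $\varphi(n)\geq n$ so that its integral over $(F_{n}\cap B_{\varphi(n)})\setminus B$ is at most $2^{-n}$. Summing proves (DFP).

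We turn to (COR). If $\Psi$ takes the value $+\infty$, then $L=L^{1}$, and (COR) follows from Theorems \ref{main} and \ref{finite}. So let $\Psi$ be finite, and write $\Psi^{-1}(y)=\sup\{x\mid\Psi(x)\leq y\}$. Suppose that (COR) fails. Take $\mathcal{K}$ from Lemma \ref{family}, with $r$ so small that $E[\Psi(|Z|)]\leq1$ on its members. The sets
\[
H_{G}=\{h\in L^{1}\mid h\geq\Psi(|Z|)\text{ for some }Z\in G\},\qquad G\in\mathcal{K},
\]
are convex, and any countably many of them have a common point.

They are also closed in $L^{1}$. Indeed, let $h_{n}\geq\Psi(|Z_{n}|)$ with $Z_{n}\in G$ and $h_{n}\to h$. Along a subsequence the convergence is almost sure and dominated by some $\bar{h}\in L^{1}$. Then $|Z_{n}|\leq\Psi^{-1}(\bar{h})\in L'$. By (F4), forward convex combinations of $(Z_{n})$ converge almost surely to some $Z$. By dominated convergence they converge in $\sigma(L',L)$, so $Z\in G$. Convexity of $\Psi$ gives $\Psi(|Z|)\leq h$.

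By (F6), $L^{1}$ is weakly Lindel\"of, so some $h$ belongs to every $H_{G}$. Then every $G\in\mathcal{K}$ meets $[-\Psi^{-1}(h),\Psi^{-1}(h)]$, contrary to Lemma \ref{family}.
\end{proof}

\section{Appendix}

\subsection{Proof of the key Lemma \ref{key}}
\label{appkey}

Let $(X_{n})$ be wild, and put $C_{k}=\conv\{X_{n}\mid n\geq k\}$. Fix a weak$^{\ast}$ cluster point $\chi\in L^{\ast\ast}$ of $(X_{n})$.

\medskip

\emph{Step 1: value functions.} Define $v_{\alpha}:L_{+}\to[0,\infty]$ for all ordinals $\alpha$ by
\[
v_{0}(U)=\|U\|,\qquad v_{\alpha+1}(U)=\sup_{k}\inf_{Z\in C_{k}}v_{\alpha}(U\vee Z),
\]
and by $v_{\lambda}=\sup_{\alpha<\lambda}v_{\alpha}$ at limit ordinals. By induction, every $v_{\alpha}$ is convex and satisfies
\begin{equation}
v_{\alpha}(U)\leq v_{\alpha}(V)+\|(U-V)^{+}\|.  \label{lip}
\end{equation}
Indeed, both properties pass to suprema. At a successor, (\ref{lip}) follows from $(U\vee Z-V\vee Z)^{+}\leq(U-V)^{+}$. For convexity, note that $v_{\alpha}$ is increasing by (\ref{lip}). So $(U,Z)\mapsto v_{\alpha}(U\vee Z)$ is jointly convex, and its infimum over the convex set $C_{k}$ is convex in $U$.

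The functions $v_{\alpha}$ increase with $\alpha$, so $v_{\beta+1}=v_{\beta}$ for some $\beta$. We claim that $v_{\beta}\equiv\infty$. Otherwise $v_{\beta}(0)<\infty$. Starting from $U_{0}=0$, we could then choose $Z_{k}\in C_{k}$ such that $U_{k}=U_{k-1}\vee Z_{k}$ satisfies
\[
v_{\beta}(U_{k})\leq v_{\beta}(U_{k-1})+2^{-k}.
\]
This gives $\|U_{k}\|\leq v_{\beta}(0)+1$. By the weak Fatou property $(Z_{k})$ would be order bounded, contrary to wildness.

For $R\in\N$ and $U\in L_{+}$ we can therefore define the ordinal
\[
o_{R}(U)=\min\{\alpha\mid v_{\alpha}(U)>R\}.
\]

\emph{Step 2: one linear inequality lowers the ordinal.} Suppose that $\|U\|\leq R$. We show that there is $f=f_{R,U}\in L^{\ast}_{+}$ such that, for all $Z\in L$,
\begin{equation}
f(Z)>\chi(f)-1\quad\Longrightarrow\quad o_{R}(U\vee Z)<o_{R}(U).  \label{drop}
\end{equation}
The ordinal $o_{R}(U)$ is neither zero nor a limit, so it equals $\gamma+1$ for some $\gamma$. There are $k$ and $\delta>0$ with $v_{\gamma}(U\vee Z)\geq R+\delta$ for all $Z\in C_{k}$. The set
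\[
S=\{Z\in L\mid v_{\gamma}(U\vee Z)\leq R\}
\]
is convex and contains $-L_{+}$. By (\ref{lip}), its distance from $C_{k}$ is at least $\delta$. Separation and scaling give $f\in L^{\ast}$ with
\[
\sup_{S}f+1\leq\inf_{C_{k}}f\leq\chi(f).
\]
The functional $f$ is positive because $-L_{+}\subseteq S$. If $f(Z)>\chi(f)-1$, then $Z\notin S$, that is, $o_{R}(U\vee Z)\leq\gamma$. This proves (\ref{drop}).

\medskip

\emph{Step 3: choice of the convex combinations.} For $f\in L^{\ast}_{+}$ define a seminorm on $L^{\ast\ast}$ by
\[
q_{f}(\zeta)=\sup\{|\zeta(h)|\mid h\in L^{\ast},\ |h|\leq f\}.
\]
It increases with $f$, and $q_{f}(X)=f(|X|)$ for $X\in L$. By (F3), the interval $[-f,f]$ is weakly compact. So $q_{f}$ is continuous for the Mackey topology of the pair $(L^{\ast\ast},L^{\ast})$. Convex sets have the same closure in this topology and in the weak$^{\ast}$ topology. Hence every $C_{n}$ contains points arbitrarily $q_{f}$-close to $\chi$.

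Suppose that $Y_{1},\dots,Y_{n-1}$ have been chosen. Let $\mathcal{U}_{n-1}$ be the finite set generated by these and $0$ under $\vee$ and $\wedge$. Let $f_{n}$ be the sum of the $f_{R,U}$ over all $R\leq n$ and $U\in\mathcal{U}_{n-1}$ with $\|U\|\leq R$. Choose $Y_{n}\in C_{n}$ with
\[
q_{f_{n}}(Y_{n}-\chi)\leq4^{-n}.
\]

\emph{Step 4: conclusion.} Let $R\leq a<b$, let $U\in\mathcal{U}_{a}$ satisfy $\|U\|\leq R$, and put $f=f_{R,U}$. Then $q_{f}(Y_{n}-\chi)\leq4^{-n}$ for all $n>a$. Since
\[
M(a,b)\geq Y_{a+1}-\sum_{a<n<b}|Y_{n+1}-Y_{n}|,
\]
we get
\[
f(M(a,b))\geq\chi(f)-2\sum_{n>a}4^{-n}>\chi(f)-1.
\]
By (\ref{drop}),
\begin{equation}
o_{R}(U\vee M(a,b))<o_{R}(U).  \label{descent}
\end{equation}

Now fix $0=n_{0}<n_{1}<\cdots$ and $R\in\N$. Choose $j$ with $n_{j}\geq R$. Put $U_{j}=0$ and $U_{l}=U_{l-1}\vee M(n_{l-1},n_{l})$ for $l>j$, so that $U_{l}\in\mathcal{U}_{n_{l}}$. If $\|U_{l}\|\leq R$ for all $l$, then (\ref{descent}) gives an infinite decreasing sequence of ordinals. So some $U_{l}$ has norm greater than $R$. Every $U_{l}$ lies below $\sup_{i}M(n_{i-1},n_{i})$, and $R$ is arbitrary. Hence this supremum does not belong to $L$.\ \rule{0.5em}{0.5em}

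\subsection{On Marcinkiewicz spaces}

\begin{proof}[Proof of Corollary \ref{marc}]
The K\"othe dual of $M_{\psi}$ is the Lorentz space with norm $\int_{0}^{1}Z^{\downarrow}d\psi$, where $Z^{\downarrow}$ is the decreasing rearrangement of $|Z|$; see \cite[Chapter II, Section 5]{KPS}. This norm is order continuous, by dominated convergence and $\psi(0+)=0$. So Corollary \ref{orlicz} gives (COR). By monotone convergence, $M_{\psi}$ has the weak Fatou property.

\emph{Suppose that $\kappa<\infty$.} If (KOM) fails, take a wild sequence as in the second part of Lemma \ref{wild}, with $\|X_{n}\|\leq1$. Choose $1=\varepsilon_{1}>\varepsilon_{2}>\cdots\downarrow0$ such that
\[
\psi(\varepsilon_{k+1})\leq\tfrac12\psi(\varepsilon_{k}),\qquad k\psi(t/k)\leq(\kappa+1)\psi(t)\quad\text{for }t\leq\varepsilon_{k}.
\]
Passing to a subsequence, we may assume that $\PP(X_{k}>0)\leq\varepsilon_{k}$. Let $S=\max_{k}X_{k}$, and let $A$ have probability $t\in(\varepsilon_{m+1},\varepsilon_{m}]$. Partition $A\cap\{S>0\}$ into events $A_{k}$ on which $S=X_{k}$. By concavity,
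\[
E[S\one_{A}]\leq\sum_{k}\psi(\PP(A_{k}))\leq m\psi(t/m)+\sum_{k>m}\psi(\varepsilon_{k})\leq(\kappa+3)\psi(t).
\]
So $S\in M_{\psi}$, contrary to wildness. Hence (KOM) holds.

\emph{Suppose that $\kappa=\infty$.} Put $w(s)=\psi(s)/s$, a nonincreasing function. For each $R\in\N$ choose $m(R)$ for which the upper limit in the definition of $\kappa$ exceeds $R$. Enumerate by $i\in\N$ all the pairs
\[
\big(R,\ (0=n_{0}<n_{1}<\cdots<n_{m(R)})\big),
\]
and denote the data of the $i$-th pair by $R_{i}$, $m_{i}$ and $n^{i}_{l}$. Choose $s_{i}\downarrow0$ so that
\[
m_{i}s_{i}\leq2^{-i},\qquad m_{i}\psi(s_{i})>R_{i}\,\psi(m_{i}s_{i}),
\]
\[
\psi(s_{i+1})\leq\tfrac12\psi(s_{i}),\qquad w(s_{i+1})\geq2w(s_{i}).
\]
Take pairwise disjoint events $A_{i,l}$, $1\leq l\leq m_{i}$, of probability $s_{i}$, and let $e_{i,l}=w(s_{i})\one_{A_{i,l}}$. Then $\|e_{i,l}\|\geq1$. If $X$ is a sum containing at most one $e_{i,l}$ for each $i$, and $\PP(A)=t$, then
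\[
E[X\one_{A}]\leq\sum_{s_{i}\leq t}\psi(s_{i})+t\sum_{s_{i}>t}w(s_{i})\leq4\psi(t).
\]
So $\|X\|\leq4$. The sums $\sum_{i\geq j}e_{i,1}$ show that the norm is not order continuous.

Let $X_{n}$ be the sum of those $e_{i,l}$ for which $n^{i}_{l-1}<n\leq n^{i}_{l}$. Then $\|X_{n}\|\leq4$. Suppose that a sequence of forward convex combinations is dominated by $U\in M_{\psi}$. We can then choose $0=n_{0}<n_{1}<\cdots$ so that, for each $l$, $U$ dominates a convex combination of the $X_{n}$ with $n_{l-1}<n\leq n_{l}$. Given $R$, let $i$ be the index of the pair $(R,(n_{0},\dots,n_{m(R)}))$. Then $U\geq e_{i,l}$ for all $l\leq m_{i}$, so
\[
\|U\|\geq\frac{m_{i}\psi(s_{i})}{\psi(m_{i}s_{i})}>R.
\]
As $R$ is arbitrary, (KOM) fails. Thus condition (iv) of Theorem \ref{main} fails.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BF} S. Biagini and M. Frittelli, On the extension of the Namioka--Klee theorem and on the Fatou property for risk measures, in \emph{Optimality and Risk: Modern Trends in Mathematical Finance}, Springer, 2009.

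\bibitem{Co} H. H. Corson, The weak topology of a Banach space, \emph{Trans. Amer. Math. Soc.} 101 (1961).

\bibitem{De} F. Delbaen, Coherent risk measures on general probability spaces, in \emph{Advances in Finance and Stochastics}, Springer, 2002.

\bibitem{DO} F. Delbaen and K. Owari, Convex functions on dual Orlicz spaces, \emph{Positivity} 23 (2019).

\bibitem{FM} M. Frittelli and M. Maggis, Dual representation of quasiconvex conditional maps, arXiv:1001.3644, version of January 2010; \emph{SIAM J. Financial Math.} 2 (2011).

\bibitem{FM2} M. Frittelli and M. Maggis, Complete duality for quasiconvex dynamic risk measures on modules of the $L^{p}$-type, arXiv:1201.1788.

\bibitem{FM3} M. Frittelli and M. Maggis, Conditionally evenly convex sets and evenly quasi-convex maps, arXiv:1209.0956.

\bibitem{GP} F. Galvin and K. Prikry, Borel sets and Ramsey's theorem, \emph{J. Symbolic Logic} 38 (1973).

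\bibitem{GLX} N. Gao, D. H. Leung and F. Xanthos, Closedness of convex sets in Orlicz spaces with applications to dual representation of risk measures, \emph{Studia Math.} 249 (2019).

\bibitem{GX} N. Gao and F. Xanthos, On the C-property and $w^{\ast}$-representations of risk measures, \emph{Math. Finance} 28 (2018).

\bibitem{Ko} J. Koml\'os, A generalization of a problem of Steinhaus, \emph{Acta Math. Acad. Sci. Hungar.} 18 (1967).

\bibitem{KPS} S. G. Krein, Ju. I. Petunin and E. M. Semenov, \emph{Interpolation of Linear Operators}, American Mathematical Society, 1982.

\bibitem{MN} P. Meyer-Nieberg, \emph{Banach Lattices}, Springer, 1991.

\bibitem{Ow} K. Owari, Maximum Lebesgue extension of monotone convex functions, \emph{J. Funct. Anal.} 266 (2014).

\bibitem{Po} R. Pol, On a question of H. H. Corson and some related problems, \emph{Fund. Math.} 109 (1980).

\bibitem{Ta} M. Talagrand, Sur une conjecture de H. H. Corson, \emph{Bull. Sci. Math.} 99 (1975).

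\bibitem{TL} M. Tantrawan and D. H. Leung, On closedness of convex sets in Banach lattices, arXiv preprint, 2018.

\bibitem{Za} A. C. Zaanen, \emph{Integration}, North-Holland, 1967.

\end{thebibliography}

\end{document}
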